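# A Short Convergence Proof of a Decomposition Algorithm for Singly Linearly-Constrained Problems with Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Lin, Lucidi, Palagi, Risi and Sciandrone defined a decomposition algorithm model for minimizing a continuously differentiable function subject to bounds and to one linear equation with nonzero coefficients. They proved that its limit points are stationary, provided that every point of the initial level set has a component strictly between its bounds. We give a short, self-contained proof of this theorem, for the same algorithm and under the same assumptions. The key observation is that a small feasible displacement is the sum of $n-1$ moves, each of which the algorithm is allowed to select. The resulting inequality replaces the optimality conditions, Farkas's lemma and the study of active sets used in the original proof. What remains is the classical argument for the Armijo rule, which we include.

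**Keywords** Decomposition methods · Global convergence · Sparse feasible directions

## 1 Introduction

This paper concerns the problem

$$\min\quad f(x), \tag{1a}$$
$$\text{s.t.}\quad a^Tx=b, \tag{1b}$$
$$l\le x\le u, \tag{1c}$$

where $f:R^n\to R$ is continuously differentiable, $n\ge2$, and for every $i$ we have $a_i\ne0$ and $-\infty\le l_i<u_i\le+\infty$. A well-known instance is the dual training problem of support vector machines. For large $n$, it is common to use decomposition methods, which change only a few variables at a time.

Lin, Lucidi, Palagi, Risi and Sciandrone (Ref. [1]) introduced such a method, called FEDIR. Each iteration picks a variable that is far enough from its bounds, finds the two-variable move involving it that most decreases the linearized objective, and performs an Armijo search. Their main result (Proposition 6.1 of Ref. [1]) is that all limit points are stationary if every point of the initial level set has a component strictly between its bounds. It requires neither convexity, nor a Lipschitz gradient, nor a bounded feasible set. Other methods for Problem (1) have been analyzed (see, e.g., Refs. [2–4]). The closest is Cristofari's almost cyclic method (Refs. [4–6]), which uses the same assumption on the level set.

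Our aim is a simpler proof of the theorem of Ref. [1]. The original proof selects a sparse descent direction at a nonstationary limit point and then transfers it to nearby iterates. We decompose a displacement at the iterate itself, so that no direction has to be selected or transferred. The argument has two ingredients.

– If $y$ is a feasible point close to the iterate $x^k$, then $\nabla f(x^k)^T(y-x^k)\ge(n-1)m^k$, where $m^k$ is the linearized change of $f$ for the move selected by the algorithm.

– The Armijo rule forces $m^k\to0$ along a subsequence converging to the limit point.

Stationarity follows by passing to the limit in the inequality.

Both ingredients have antecedents. The second is classical (see the proof of Proposition 1.2.1 in Ref. [7]) and is also used in Ref. [1]. The idea of comparing a two-variable move with a full displacement underlies the rate certifying pairs of Hush and Scovel (Ref. [8]); for the factor $n-1$ and for extensions, see Refs. [9–11]. Tseng and Yun (Ref. [2]) obtain such a comparison by writing a displacement as a sum of sparse vectors that agree with it in sign. Those results let the pair of variables range freely, whereas in FEDIR all pairs share one prescribed index. The decomposition suited to this case is the usual elimination of one variable, which appears in Lemma 2 of Ref. [5] and in the proof of Lemma 1 of Ref. [6]. Our contribution is to observe that, for small displacements, all its terms are admissible in the FEDIR subproblem, and that this makes the polyhedral analysis of Ref. [1] unnecessary.

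Section 2 fixes the notation. The two ingredients are proved in Sects. 3 and 4. The algorithm is stated in Sect. 5 and its convergence is proved in Sect. 6. In Sect. 7, we compare the proof with earlier ones.

## 2 Notation

Let $\mathcal F$ be the feasible set of Problem (1), which is closed and convex. The cone of *feasible directions* at $x\in\mathcal F$ is

$$D(x)=\{v\in R^n:\ x+tv\in\mathcal F\ \text{for some } t>0\}.$$

By convexity, $t$ can be replaced here by any smaller positive number. A point $x\in\mathcal F$ is *stationary* if $\nabla f(x)^Tv\ge0$ for all $v\in D(x)$. An index $i$ is *free* at $x$ if $l_i<x_i<u_i$.

We fix two parameters of the algorithm, $\bar\eta>0$ and $\beta_u>0$, and put

$$\rho_i(x)=\min\{x_i-l_i,\ u_i-x_i,\ \bar\eta\}.$$

The function $\rho_i$ is finite and continuous, even when the bounds are infinite. It is positive exactly when $i$ is free at $x$. We write $e_i$ for the $i$-th unit vector.

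## 3 Sums of Sparse Feasible Moves

In this section, we prove the only fact about the structure of the constraints that will be needed. Let $h$ be free at $x\in\mathcal F$, and set

$$d^{j,h}=\frac{e_j}{a_j}-\frac{e_h}{a_h},\qquad D^h(x)=\{\pm d^{j,h}:\ j\ne h\}\cap D(x).$$

The algorithm chooses its direction by solving the subproblem

$$m_h(x)=\min\{\beta\nabla f(x)^Td:\ 0\le\beta\le\beta_u,\ d\in D^h(x),\ x+\beta d\in\mathcal F\}. \tag{2}$$

The set $D^h(x)$ is finite, and it is nonempty because $h$ is free and $l<u$. For each $d$, the admissible values of $\beta$ form a compact interval containing $0$. Hence the minimum is attained and $m_h(x)\le0$.

**Proposition 3.1** *Let $x,y\in\mathcal F$, let $h$ be free at $x$, and suppose that*

$$|a_j(y_j-x_j)|<\min\{\beta_u,\ |a_h|\rho_h(x)\},\quad\forall j\ne h. \tag{3}$$

*Then*

$$\nabla f(x)^T(y-x)\ge(n-1)\,m_h(x). \tag{4}$$

*Proof* Put $s_j=a_j(y_j-x_j)$. We have

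$$y-x=\sum_{j\ne h}s_jd^{j,h}, \tag{5}$$

since the two sides agree outside component $h$, both are orthogonal to $a$, and $a_h\ne0$.

The move from $x$ to $x+s_jd^{j,h}$ preserves (1b). It replaces $x_j$ by $y_j$, changes $x_h$ by $|s_j/a_h|<\rho_h(x)$, and leaves the other components fixed. Thus $x+s_jd^{j,h}\in\mathcal F$. If $s_j\ne0$, the pair $\beta=|s_j|$, $d=\operatorname{sign}(s_j)\,d^{j,h}$ is therefore admissible in (2), so that

$$s_j\nabla f(x)^Td^{j,h}\ge m_h(x).$$

This also holds if $s_j=0$, because $m_h(x)\le0$. Summing over $j\ne h$ and using (5), we obtain (4). □

## 4 Armijo-Type Line Search

We now recall the line search. For completeness, we give the standard proof of its main property (cf. Ref. [7]), which we need only for a fixed direction. Let $\nabla f(x)^Td<0$ and $\beta\ge0$.

**Algorithm 4.1** (Line Search ALS$(x,d,\beta)$)

*Data.* $\alpha>0$, $\delta\in(0,1)$, $\gamma\in(0,1/2)$.

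*Step 1.* Set $\lambda=\min\{\beta,\alpha\}$.

*Step 2.* Return $\lambda$ if
$$f(x+\lambda d)\le f(x)+\gamma\lambda\nabla f(x)^Td. \tag{6}$$

*Step 3.* Replace $\lambda$ by $\delta\lambda$ and repeat Step 2.

The search is finite, since by differentiability (6) holds for all small $\lambda\ge0$.

**Proposition 4.1** *Let $x^k\to\bar x$ and $\beta^k\in[0,\beta_u]$, and let $d$ satisfy $\nabla f(x^k)^Td<0$ for all $k$. Let $\lambda^k$ be returned by* ALS$(x^k,d,\beta^k)$. *If $f(x^k)-f(x^k+\lambda^kd)\to0$, then $\beta^k\nabla f(x^k)^Td\to0$.*

*Proof* The numbers $\nabla f(x^k)^Td$ converge to $\sigma=\nabla f(\bar x)^Td\le0$. If $\sigma=0$, the assertion follows from $0\le\beta^k\le\beta_u$.

Let $\sigma<0$. Then (6) and the hypothesis give $\lambda^k\to0$. Whenever the search backtracks, the step $\lambda^k/\delta$ violates (6), and the mean value theorem yields $\xi^k\in(0,\lambda^k/\delta)$ with

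$$\nabla f(x^k+\xi^kd)^Td>\gamma\nabla f(x^k)^Td.$$

If this happened for infinitely many $k$, we would get $\sigma\ge\gamma\sigma$, which is false. Hence $\lambda^k=\min\{\beta^k,\alpha\}$ for large $k$. It follows that $\beta^k\to0$, which proves the assertion. □

## 5 Decomposition Algorithm Model

The algorithm of Ref. [1] reads as follows in our notation.

**Algorithm 5.1** (FEDIR)

*Data.* A point $x^0\in\mathcal F$ having a free index.

For $k=0,1,\dots$, perform the following steps.

*Step 1.* Choose an index $i(k)$ that maximizes $\rho_i(x^k)$.

*Step 2.* Choose a solution $(\beta^k,d^k)$ of (2) with $x=x^k$ and $h=i(k)$.

*Step 3.* Stop if $\nabla f(x^k)^Td^k\ge0$. Otherwise, obtain $\lambda^k$ from ALS$(x^k,d^k,\beta^k)$.

*Step 4.* Set $f^k_{\rm ref}=f(x^k+\lambda^kd^k)$.

*Step 5.* Choose any $x^{k+1}\in\mathcal F$ that has a free index and satisfies $f(x^{k+1})\le f^k_{\rm ref}$.

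*Remark 5.1* This statement differs from that of Ref. [1] only in notation. There, Step 1 asks for a free index whose distance from its bounds is at least $\min\{\eta^k,\bar\eta\}$, where $\eta^k$ is the largest such distance. Since $\min\{\eta^k,\bar\eta\}=\max_i\rho_i(x^k)>0$, the two rules allow the same indices. Also, $D^h(x)$ is written there by means of two index sets $R(x)$ and $S(x)$. For free $h$ and $j\ne h$, their definitions say precisely that $j\in R(x)$ when $d^{j,h}$ is a feasible direction, and that $j\in S(x)$ when $-d^{j,h}$ is one.

## 6 Convergence Analysis

We use the assumption of Ref. [1] on the level set $\mathcal L^0=\{x\in\mathcal F: f(x)\le f(x^0)\}$.

**Assumption 6.1** Every point of $\mathcal L^0$ has a free index.

Under this assumption Step 5 can always be carried out, for instance with $x^{k+1}=x^k+\lambda^kd^k$. We can now prove the main result.

**Proposition 6.1** *Suppose that Assumption 6.1 holds and that Algorithm 5.1 generates an infinite sequence $\{x^k\}$. Then all limit points of $\{x^k\}$ are stationary for Problem* (1).

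*Proof* Let $x^k\to\bar x$ along an infinite index set $K$. There are only finitely many possible indices and directions, so we may assume that $i(k)=h$ and $d^k=d$ for all $k\in K$. By (6) and Step 5,

$$f(x^{k+1})\le f(x^k+\lambda^kd^k)\le f(x^k),\quad\forall k.$$

Hence the whole sequence $\{f(x^k)\}$ decreases to $f(\bar x)$. It follows that $\bar x\in\mathcal L^0$ and that $f(x^k)-f(x^k+\lambda^kd^k)\to0$. By Proposition 4.1,

$$m_h(x^k)=\beta^k\nabla f(x^k)^Td\to0,\quad k\in K.$$

Step 1 and continuity give $\rho_h(\bar x)=\max_i\rho_i(\bar x)$, which is positive by Assumption 6.1. Given $v\in D(\bar x)$, we can therefore fix $t>0$ so small that $y=\bar x+tv$ is feasible and (3) holds with $x=\bar x$. The inequalities (3) are strict, so they also hold with $x=x^k$ for large $k\in K$. Proposition 3.1 then gives

$$\nabla f(x^k)^T(y-x^k)\ge(n-1)\,m_h(x^k).$$

Taking the limit along $K$, we obtain $t\,\nabla f(\bar x)^Tv\ge0$. □

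*Remark 6.1* If the algorithm stops at Step 3, then $m_{i(k)}(x^k)=0$. Proposition 3.1, applied with $y=x^k+tv$ for $v\in D(x^k)$ and small $t>0$, shows that the last iterate $x^k$ is stationary.

*Remark 6.2* The proof uses Assumption 6.1 only at $\bar x$. Thus, in any infinite run, every limit point having a free index is stationary. Other limit points need not be, as the following example shows. Let

$$f(x)=2x_1+2x_2-x_5,\qquad\mathcal F=\{x\in[0,1]^5:\ x_1+\dots+x_5=2\},$$

and let $\alpha=\beta_u=\bar\eta=1$. With $\epsilon_k=4^{-k-1}$, put $x^k=(\epsilon_k,\epsilon_k,1-\epsilon_k,1-\epsilon_k,0)^T$. Step 1 allows $i(k)=1$. Steps 2–4 then give $d^k=e_5-e_1$, $\lambda^k=\beta^k=\epsilon_k$ and $f^k_{\rm ref}=\epsilon_k=f(x^{k+1})$. So $\{x^k\}$ is a run of the algorithm. At its limit $(0,0,1,1,0)^T$, the vector $e_5-e_3$ is a feasible descent direction.

## 7 Comparison with Earlier Proofs

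The proof in Ref. [1] depends on nine auxiliary propositions, four of which are not proved there but are referred to other publications. In the numbering of Ref. [1], they serve the following purposes.

– Propositions 2.2 and 3.1–3.5 produce a descent direction in $D^h(\bar x)$ at a nonstationary point $\bar x$. They use the Karush-Kuhn-Tucker (KKT) conditions, Farkas's lemma and two sets of generators of $D(\bar x)$.

– Proposition 2.3 shows that this direction is still available at nearby iterates.

– Proposition A.1 bounds its feasible steplength away from zero.

– Proposition 4.1 treats the line search.

Here, the eight propositions of the first three groups are replaced by inequality (4). Its proof does not ask which bounds are active at $x^k$ or at $\bar x$. Each move gives one variable the value it has at another feasible point, so the bounds on that variable hold automatically. We retain from Ref. [1] the line search property and the passage to a subsequence on which $i(k)$ is constant and free in the limit.

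We know of no other published proof for FEDIR. The nearest argument is that of Theorem 1 of Ref. [4], which concerns a different algorithm. It avoids cone generators by reading the KKT multiplier from the free component. It then selects a violating index and bounds the feasible steplength from below in three cases, according to whether that variable is free, at its lower bound or at its upper bound. Adapted to FEDIR, it would still use the KKT characterization and these steplength estimates, in addition to the line search argument. The proof above needs neither, and quotes no result beyond the mean value theorem.
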